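# A SHORT PROOF OF LOCAL CONVERGENCE FOR THE KING–WERNER METHOD UNDER A GAMMA-TYPE CONDITION, WITH A CORRECTED RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argyros and Hilout (2008) stated that, under a gamma-type condition on the second and third derivatives, King–Werner iterates starting within distance $(5-\sqrt{13})/(6\gamma)=0.2324\ldots/\gamma$ of a nonsingular zero stay in that ball and converge. A scalar example shows that this radius and both accompanying error estimates are false. Under the same hypotheses we prove the theorem with radius $0.1918\ldots/\gamma$ and corrected estimates. The proof uses one algebraic identity, the mean value inequality and the Neumann series. A rational map of $\mathbb R^3$ attains both estimates at the first step. The new radius cannot be increased if the iterates are required to stay in the ball.

**AMS Subject Classification.** 65J15, 65H10, 47J25, 49M15.

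**Key Words.** King–Werner method, Banach space, gamma-condition, invariant ball, sharp error estimates, counterexample.

## 1. Introduction

Let $X,Y$ be Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be Fréchet-differentiable. A solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

can be approximated, from starting points $x_0,y_0$, by the method of King [8] and Werner [11]:

$$z_n=\frac{x_n+y_n}{2},\qquad x_{n+1}=x_n-F'(z_n)^{-1}F(x_n),\qquad y_{n+1}=x_{n+1}-F'(z_n)^{-1}F(x_{n+1}). \tag{1.2}$$

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls.

The main theorem of Argyros and Hilout [2, Theorem 2.3] assumes the $\gamma$-conditions (Definition 2.1 below) on $\overline U(x^*,r^*)$, where $r^*=(5-\sqrt{13})/(6\gamma)$. It asserts that $x^*$ is the only zero in this ball. It further asserts that, for $x_0,y_0\in U(x^*,r^*)$, the iterates exist, stay in $U(x^*,r^*)$, converge to $x^*$, and satisfy

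$$\xi_{n+1}\le c_n\,[\,b_n\xi_n^2+d_n\eta_n\,]\,\xi_n, \tag{1.3}$$

$$\eta_{n+1}\le c_n\,[\,b_{n+1}\xi_{n+1}^2+d_n(\xi_{n+1}+\eta_n+\xi_n)\,]\,\xi_{n+1}. \tag{1.4}$$

Here $\xi_n=\|x_n-x^*\|$, $\eta_n=\|y_n-x^*\|$, and

$$b_n=\frac{\gamma^2}{4(1-\gamma\xi_n)},\quad c_n=\frac{(1-\gamma\|z_n-x^*\|)^2}{2(1-\gamma\|z_n-x^*\|)^2-1},\quad d_n=\frac{\gamma}{4\left(1-\frac\gamma2\xi_n\right)\left(1-\frac\gamma2(\xi_n+\eta_n)\right)}.$$

**This statement cannot be proved as printed, because it is false.** Take $F(x)=x-x^2/(1-x)$, $x^*=0$ and $\gamma=1$. The choice $x_0=y_0=2/9<r^*$ gives $|x_1|=4/17>r^*$. For the same function, (1.3) and (1.4) fail arbitrarily near $x^*$, and some admissible starting points make $F'(z_1)$ vanish (Example 2.6).

Two misprints in [2] are corrected throughout. Its formula for $y_{n+1}$ begins with $x_n$, although its identity (2.19) uses (1.2). Its condition (2.4) has $F'''(x^*)$ where its Lemma 2.2 needs $F'''(x)$. The counterexample with $x_0=y_0=2/9$ applies under either reading of each formula.

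Theorem 2.3 below keeps the hypotheses and the full uniqueness assertion of [2]. It proves existence of the iterates, invariance of the ball and convergence for the smaller radius $\rho/\gamma$, where $\rho=0.1918\ldots$, and it replaces (1.3) and (1.4) by valid estimates. Example 2.7 shows that, over general Banach spaces, these estimates are attained and no larger radius guarantees invariance. All the printed conclusions do hold if the hypothesis is strengthened from $\gamma$ to $\gamma/4$ (Remark 2.5).

The argument in [2] splits the errors of $x_{n+1}$ and $y_{n+1}$ separately and estimates the pieces through several integral representations. Here both half-steps come from one identity and no integral representation is needed. The first half-step is a comparison of two functions on $[0,1]$, and the second is the triangle inequality.

The $\gamma$-condition goes back to Wang and Han [10]. Scalar majorants and extremal examples were used to find optimal radii for Newton's method by Wang [9] and Ferreira [5]. We retain from [2, (2.17)] the idea of comparing $F'(z_n)$ with $F'((x_n+x^*)/2)$. Our symmetric auxiliary function is a variant of the textbook device for the error of the midpoint rule. For analyses of (1.2) under other conditions on the derivatives see [3], [6], and for its Gauss–Newton version see [1], [7]. We know of no earlier correction of [2] or determination of $\rho$.

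## 2. Local convergence analysis of method (1.2)

For $t<1$ put

$$h(t)=\frac{t^2}{1-t},\qquad\text{so that}\qquad h'(t)=\frac1{(1-t)^2}-1,\quad h''(t)=\frac2{(1-t)^3},\quad h'''(t)=\frac6{(1-t)^4}.$$

These four functions are nonnegative and increasing on $[0,1)$.

**Definition 2.1.** Let $\gamma>0$ and $0<R<1/\gamma$. The operator $F$ satisfies the *$\gamma$-conditions* on $\overline U(x^*,R)\subseteq D$ if it is three times Fréchet-differentiable there, $F(x^*)=0$, $F'(x^*)$ has a bounded inverse, and

$$\|F'(x^*)^{-1}F''(x^*)\|\le2\gamma,\qquad \|F'(x^*)^{-1}F'''(x)\|\le\frac{6\gamma^2}{(1-\gamma\|x-x^*\|)^4}\quad\text{for }x\in\overline U(x^*,R).$$

We use the mean value inequality in the following form [4, Chapter 1, §3]. Let $g$ be Banach-space-valued and $\varphi$ real-valued, both differentiable on $[0,1]$. If $\|g'\|\le\varphi'$, then $\|g(\tau)-g(0)\|\le\varphi(\tau)-\varphi(0)$ for $\tau\in[0,1]$.

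**Lemma 2.2.** *Let $g,\varphi$ be $k$ times differentiable on $[0,1]$. If $\|g^{(k)}\|\le\varphi^{(k)}$ on $[0,1]$ and $\|g^{(j)}(0)\|\le\varphi^{(j)}(0)$ for $0\le j<k$, then $\|g\|\le\varphi$ on $[0,1]$.*

**Proof.** Apply the mean value inequality to $g^{(k-1)},\dots,g',g$ in turn. $\diamond$

To state the theorem, let $c(t)=1/(1-h'(t))$ for $0\le t<1-1/\sqrt2$. The number $c_n$ of the introduction equals $c(\gamma\|z_n-x^*\|)$. For $s,t\in[0,\frac15]$ define

$$\begin{aligned}A(s,t)&=h'\!\left(\tfrac{s+t}2\right)-2h'\!\left(\tfrac s2\right)+\frac s{1-s}\\&=\left[h'\!\left(\tfrac{s+t}2\right)-h'\!\left(\tfrac s2\right)\right]+\frac{s^2}{(1-s)(2-s)^2},\end{aligned} \tag{2.1}$$

$$p(s)=c(s)A(s,s),\qquad q(s)=c(s)\,p(s)\left[h'(s)+\frac{s\,p(s)}{1-s\,p(s)}\right].$$

Since $h'$ is increasing and convex, the second line of (2.1) shows that $A$ is nonnegative and increasing in each variable. Hence $p$ and $q$ are continuous and strictly increasing, with $p(0)=q(0)=0$. Also

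$$p(\tfrac15)=\tfrac{445}{567}<1,\qquad q(\tfrac15)=\tfrac{16}7\cdot\tfrac{445}{567}\left(\tfrac9{16}+\tfrac{89}{478}\right)>\tfrac54. \tag{2.2}$$

Let $\rho$ be the unique root of $q(\rho)=1$ in $(0,\frac15)$. Then $p<1$ and $q<1$ on $[0,\rho)$. Numerically, $q(0.191)=0.969\ldots$, $q(0.192)=1.004\ldots$, and $\rho=0.1918\ldots$.

**Theorem 2.3.** *Let $F$ satisfy the $\gamma$-conditions on $\overline U(x^*,R)$, where $\gamma R<\frac12$ (for instance $R=r^*$). Then $x^*$ is the only zero of $F$ in $\overline U(x^*,R)$.*

*If $0<r\le\min\{R,\rho/\gamma\}$ and $x_0,y_0\in U(x^*,r)$, then the iterates (1.2) exist, stay in $U(x^*,r)$, and converge to $x^*$. With $s_n=\gamma\|x_n-x^*\|$ and $t_n=\gamma\|y_n-x^*\|$, we have for all $n\ge0$*

$$s_{n+1}\le c_n\,A(s_n,t_n)\,s_n, \tag{2.3}$$

$$t_{n+1}\le c_n\left[h'\!\left(\frac{s_n+t_n}2\right)+\frac{s_{n+1}}{1-s_{n+1}}\right]s_{n+1}. \tag{2.4}$$

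**Proof.** Replacing $F$ by $u\mapsto\gamma F'(x^*)^{-1}F(x^*+u/\gamma)$ turns the iterates into $\gamma(x_n-x^*)$ and $\gamma(y_n-x^*)$. So we may assume $x^*=0$, $\gamma=1$ and $F(u)=u-G(u)$, where $G(0)=0$ and $G'(0)=0$. Then

$$\|G^{(j)}(u)\|\le h^{(j)}(\|u\|)\qquad(\|u\|\le R,\ \ j=3,2,1,0). \tag{2.5}$$

Indeed, the hypotheses give this for $j=3$, and for every $j$ at $u=0$. The cases $j=2,1,0$ follow in turn by comparing $\tau\mapsto G^{(j)}(\tau u)$ with $\tau\mapsto h^{(j)}(\tau\|u\|)$ in the mean value inequality.

A zero $u$ of $F$ in $\overline U(0,R)$ satisfies $\|u\|=\|G(u)\|\le\|u\|^2/(1-\|u\|)$. Since $\|u\|<\frac12$, this forces $u=0$.

Now suppose that $x=x_n$ and $y=y_n$ lie in $U(0,r)$. Write $z=z_n$, $s=\|x\|$, $t=\|y\|$ and $m=(s+t)/2$, so that $\|z\|\le m<\frac15$. By (2.5), $\|G'(z)\|\le h'(\|z\|)<1$. The Neumann series shows that $F'(z)$ is invertible, with $\|F'(z)^{-1}\|\le c_n$. Both half-steps of (1.2) apply the same map,

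$$u\longmapsto u-F'(z)^{-1}F(u)=F'(z)^{-1}\,[\,G(u)-G'(z)u\,]. \tag{2.6}$$

For the first half-step, compare on $[0,1]$ the functions

$$g(\tau)=G\!\left(\tfrac{1+\tau}2x\right)-G\!\left(\tfrac{1-\tau}2x\right)-\tau\,G'(z)x,$$

$$\varphi(\tau)=h\!\left(\tfrac{1+\tau}2s\right)-h\!\left(\tfrac{1-\tau}2s\right)+\tau s\left[h'(m)-2h'\!\left(\tfrac s2\right)\right].$$

Both vanish at $0$, as do their second derivatives. By (2.5), the mean value inequality applies to $\tau\mapsto G'(\frac{x+\tau y}2)$ and $\tau\mapsto h'(\frac{s+\tau t}2)$, and it gives

$$\|g'(0)\|=\left\|\left[G'\!\left(\tfrac x2\right)-G'(z)\right]x\right\|\le s\left[h'(m)-h'\!\left(\tfrac s2\right)\right]=\varphi'(0).$$

Again by (2.5),

$$\|g'''(\tau)\|\le\frac{s^3}8\left[h'''\!\left(\tfrac{1+\tau}2s\right)+h'''\!\left(\tfrac{1-\tau}2s\right)\right]=\varphi'''(\tau).$$

Lemma 2.2 now yields $\|G(x)-G'(z)x\|=\|g(1)\|\le\varphi(1)=A(s,t)\,s$. With (2.6), this proves (2.3). Setting $M_n=\max\{s_n,t_n\}<\rho$, we get $s_{n+1}\le p(M_n)s_n\le s_n$, so $x_{n+1}\in U(0,r)$.

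For the second half-step, take $u=x_{n+1}$ in (2.6). The triangle inequality and (2.5) give

$$t_{n+1}\le c_n\,[\,h(s_{n+1})+h'(m)\,s_{n+1}\,].$$

This is (2.4), and it implies $t_{n+1}\le q(M_n)s_n$.

Thus $M_{n+1}\le\max\{p(M_n),q(M_n)\}\,M_n\le M_n$. By induction all iterates exist and stay in $U(0,r)$. Moreover $M_n\le\theta^nM_0\to0$, where $\theta=\max\{p(M_0),q(M_0)\}<1$. $\diamond$

The order of convergence found in [8], [11] follows from the corrected estimates in the usual way.

**Corollary 2.4.** *Under the hypotheses of Theorem 2.3, with $x_0,y_0\in U(x^*,r)$, both sequences converge with $R$-order at least $\lambda=1+\sqrt2$.*

**Proof.** By (2.1), (2.3), (2.4) and $s_{n+1}\le s_n$,

$$s_{n+1}=O\big((s_n^2+t_n)s_n\big),\qquad t_{n+1}=O\big((s_n+t_n)s_{n+1}\big).$$

The second relation gives first $t_n=O(s_n)$ and then $t_n=O(s_ns_{n-1})$. Hence $s_{n+1}\le C^2s_n^2s_{n-1}$ for some $C>0$ and all $n\ge2$. The numbers $e_n=Cs_n$ satisfy $e_{n+1}\le e_n^2e_{n-1}$. Choose $N\ge1$ with $e_{N+1}\le e_N\le2^{-\lambda}$. Since $\lambda^2=2\lambda+1$, induction gives $e_{N+j}\le2^{-\lambda^j}$ for all $j\ge0$. The claim for $y_n$ follows from $t_n=O(s_n)$. $\diamond$

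**Remark 2.5.** Suppose that $F$ satisfies Definition 2.1 with $\gamma/4$ in place of $\gamma$ on $\overline U(x^*,r^*)$, where still $r^*=(5-\sqrt{13})/(6\gamma)$. Then every printed conclusion of [2, Theorem 2.3] holds, including (1.3) and (1.4).

Indeed, $\gamma r^*/4<\rho$, so Theorem 2.3 applies with constant $\gamma/4$ and $r=R=r^*$. Put $s=\gamma\xi_n/4$, $t=\gamma\eta_n/4$, $s'=\gamma\xi_{n+1}/4\le s$ and $E=1/((1-s)(1-s-t))$. For $0\le a\le b<\frac12$,

$$h'(b)-h'(a)=\frac{(b-a)(2-a-b)}{(1-a)^2(1-b)^2}\le\frac{2(b-a)}{(1-2a)(1-2b)}.$$

Hence $h'(\frac{s+t}2)-h'(\frac s2)\le Et$ and $h'(\frac{s+t}2)\le E(s+t)$. We also have

$$\frac{s'}{1-s'}\le Es',\qquad \frac{s^2}{(1-s)(2-s)^2}\le b_n\xi_n^2,\qquad \frac{\gamma E}4\le d_n,\qquad c\!\left(\tfrac\gamma4\|z_n-x^*\|\right)\le c_n.$$

Substitution in (2.3) and (2.4) gives (1.3) and (1.4).

**Example 2.6 (failure of the printed theorem).** Let $X=Y=\mathbb R$, $D=(-1,1)$ and $F(x)=x-h(x)$. Since $h''(0)=2$ and $0<h'''(x)\le h'''(|x|)$, the $\gamma$-conditions hold with $x^*=0$, $\gamma=1$ and any $R<1$. For $x_0=y_0=w\in[0,\frac14]$, identity (2.6) gives

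$$x_1=-\sigma,\qquad y_1=c(w)\,[\,h(-\sigma)+\sigma h'(w)\,],\qquad\text{where }\ \sigma=\frac{w^2}{1-4w+2w^2}. \tag{2.7}$$

(i) *The ball is not invariant.* For $w=2/9$ we have $\sigma=4/17$, and $2/9<r^*<4/17$.

(ii) *Both estimates fail.* As $w\to0^+$, we have $|x_1|\sim w^2$ and $|y_1|\sim2w^3$. For $n=0$, the right sides of (1.3) and (1.4) are asymptotic to $w^2/4$ and $w^3/2$. This locates the error in [2]. Its formulas (2.5) and (2.11) give a coefficient of $\eta_n$ that tends to $\gamma$, whereas $d_n$ tends to $\gamma/4$.

(iii) *The method can break down.* The value $w=r^*$ satisfies $3w^2-5w+1=0$, so $1-4w+2w^2=w(1-w)$. For this value, $\sigma=w/(1-w)$, $c(w)=1/\sigma$ and $y_1=1+w-\sigma$. Therefore

$$z_1=\frac{1+w}2-\frac w{1-w}=0.313\ldots>1-\frac1{\sqrt2}.$$

By (2.7), $z_1$ is continuous in $w$ and vanishes at $w=0$. So some $w\in(0,r^*)$ gives $z_1=1-1/\sqrt2$. Then $F'(z_1)=0$, and $x_2$ is undefined.

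**Example 2.7 (sharpness of Theorem 2.3).** Let $X=Y=\mathbb R^3$ with the $\ell^1$ norm and standard basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$. On $D=U(0,1)$ define

$$F(u)=u-\psi(u)\,\mathbf e_3,\qquad \psi(u)=h(u_1+u_2+u_3)-2h(u_1)+h(-u_3)-h(u_3).$$

We first check the $\gamma$-conditions with $x^*=0$ and $\gamma=1$. Clearly $F(0)=0$ and $F'(0)=I$. The norm of a multilinear form on $\ell^1$ is the largest absolute value of its coefficients, so it suffices to bound the partial derivatives of $\psi$. All second partial derivatives at $0$ equal $\pm2$.

Put $k=h'''$, $v=u_1+u_2+u_3$ and $\nu=\|u\|$. The function $k$ is positive, increasing and convex on $(-1,1)$. Every third partial derivative of $\psi$ equals $k(v)$, except

$$\psi_{111}=k(v)-2k(u_1),\qquad \psi_{333}=k(v)-k(u_3)-k(-u_3).$$

All of them are at most $k(\nu)$. They are also at least $-k(\nu)$, because convexity and monotonicity give

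$$2k(u_1)\le k(v)+k(u_1-u_2-u_3)\le k(v)+k(\nu),$$

$$k(u_3)+k(-u_3)\le k(-\nu)+k(\nu)\le k(v)+k(\nu).$$

So the $\gamma$-conditions hold for every $R<1$.

Take $x_0=s\mathbf e_1$ and $y_0=t\mathbf e_2$ with $s,t\in[0,\frac15]$, and put $m=(s+t)/2=\|z_0\|$. Then

$$\psi(x_0)=-h(s),\qquad \partial_1\psi(z_0)=h'(m)-2h'(\tfrac s2),\qquad \partial_3\psi(z_0)=h'(m).$$

In particular $F'(z_0)^{-1}\mathbf e_3=c(m)\mathbf e_3$. Using also $\psi(-a\mathbf e_3)=h(a)$, we obtain from (2.6)

$$x_1=-s_1\mathbf e_3,\qquad s_1=c(m)A(s,t)\,s,\qquad y_1=c(m)\,[\,h(s_1)+h'(m)s_1\,]\,\mathbf e_3.$$

Thus **(2.3) and (2.4) are both equalities at $n=0$**, for every such pair $s,t$.

For $t=s$ we get $\|y_1\|=s\,q(s)$. It follows that, with $\gamma=1$ and $R=r$, the invariance assertion fails for every $r\in(\rho,\frac12)$:

- If $\rho<r\le\frac15$, then $r\,q(r)>r$. By continuity some $s<r$ gives $\|y_1\|>r$.
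- If $\frac15<r\le\frac14$, then $s=\frac15$ gives $\|y_1\|>\frac14$ by (2.2).
- If $\frac14<r<\frac12$, then $w=\frac14$ in the scalar example (2.7) gives $|x_1|=\frac12$.

This optimality concerns the conclusion stated in [2], which includes invariance of the ball. We do not determine the largest ball from which the iterates converge when they are allowed to leave it.

**Example 2.8.** Consider the test problem of [2], $F(x)=e^x-1$ on $(-1,1)$. Since $F''(0)=1$ and $e^x\le(1-|x|/2)^{-2}$, the $\gamma$-conditions hold with $x^*=0$ and $\gamma=R=\frac12$. Theorem 2.3 gives the radius $2\rho=0.383\ldots$, in place of the value $0.464\ldots$ claimed in [2]. This still exceeds the three comparison radii $0.171\ldots$, $0.245\ldots$ and $0.270\ldots$ reported there.

## References

[1] I.K. Argyros, S. George, Local convergence of a two-step Gauss–Newton Werner-type method for solving least squares problems, J. Numer. Anal. Approx. Theory, 53, pp. 54–64, (2024).

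[2] I.K. Argyros, S. Hilout, On the local convergence of a Newton-type method in Banach spaces under a gamma-type condition, Proyecciones, 27, pp. 1–14, (2008).

[3] I.K. Argyros, H. Ren, On the convergence of efficient King–Werner-type methods of order $1+\sqrt2$, J. Comput. Appl. Math., 285, pp. 169–180, (2015).

[4] H. Cartan, Differential Calculus, Hermann, Paris, (1971).

[5] O.P. Ferreira, Local convergence of Newton's method under majorant condition, arXiv:1002.4534, (2010).

[6] S. George, I.K. Argyros, A. Kunnarath, P. Jidesh, On the order of convergence and the dynamics of Werner–King's method, Contemporary Mathematics (Singapore), 4, pp. 99–117, (2023).

[7] R. Iakymchuk, S. Shakhno, On the convergence analysis of a two-step modification of the Gauss–Newton method, Proc. Appl. Math. Mech., 14, (2014).

[8] R.F. King, Tangent methods for nonlinear equations, Numer. Math., 18, pp. 298–304, (1972).

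[9] X. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, IMA J. Numer. Anal., 20, pp. 123–134, (2000).

[10] X. Wang, D. Han, Criterion $\alpha$ and Newton's method under weak conditions, Chinese J. Numer. Math. Appl., 19, pp. 96–105, (1997).

[11] W. Werner, Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung, Numer. Math., 32, pp. 333–342, (1979).
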